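# Mixing Time Is the Parallel Time of MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the solution of a mixing average-reward Markov decision process (MDP) can be parallelized. Known methods find an $\varepsilon$-optimal policy after $O(t_{\rm mix}\log(1/\varepsilon))$ consecutive Bellman updates. We give two matching lower bounds, which apply once the number of states $S$ is about $t_{\rm mix}^3$. The first is unconditional: two workers that divide the state-action pairs between them need $\Omega(t_{\rm mix}\log(1/\varepsilon))$ rounds, even if their messages have any fixed polynomial length in $S$. For the second, we encode every Boolean circuit of depth $T$ and width $w$ in a two-action MDP with mixing time $\tilde O(T)$ and $T^{3+\delta}w^{O((\log\log wT)^4)}$ states. Any $1/4$-optimal policy reveals the output of the circuit. Hence no algorithm with polynomial work runs in parallel time $t_{\rm mix}^{1-c}$ or $S^{1/3-c}$, unless every computation with small memory can be sped up by a polynomial factor.

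## 1 INTRODUCTION

An average-reward MDP (AMDP) with $S$ states and $A_{\rm tot}$ state-action pairs is described by the linear program

$$
\min_{\bar v,h}\ \bar v\qquad\text{s.t.}\qquad r_{i,a}+\langle \mathbf P_{(i,a)},h\rangle-h_i\le \bar v\quad\text{for all pairs }(i,a).
$$

Each constraint involves one row of the transition matrix $\mathbf P$, so the constraints can be given to different workers. Tiapkin and Gasnikov (2022) used this to design a parallel Mirror Descent for AMDPs in which every policy mixes in $t_{\rm mix}$ steps. Their method takes $\tilde O(t_{\rm mix}^2S\varepsilon^{-2})$ rounds, whatever the number of constraints. They asked whether its costs can be lowered while it stays parallel.

Later work went in two directions:

- the sample complexity was found to be $\tilde\Theta(A_{\rm tot}t_{\rm mix}\varepsilon^{-2})$, and all samples can be drawn at once (Jin and Sidford, 2021; Wang et al., 2024);
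- the number of consecutive Bellman updates for a known model was reduced to $O(t_{\rm mix}\log(1/\varepsilon))$ (Zurek and Chen, 2026).

It is not evident that a parallel method has to wait for the chain to mix. A fixed policy can be evaluated in polylogarithmic parallel time by squaring its transition matrix. Deterministic MDPs can be solved in such time too (Papadimitriou and Tsitsiklis, 1987). This leaves the basic question about parallel methods for the problem: *can enough workers find a good policy in much less than the mixing time?* We give a negative answer.

**Lower bounds for MDPs.** Exact solution of MDPs is P-complete (Papadimitriou and Tsitsiklis, 1987). The gap in that reduction can be exponentially small in the depth of the circuit, so it does not cover the accuracies used in learning. The iteration bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2025) assume a span condition on the iterates, which excludes squaring or inverting a matrix. Round lower bounds are known for a class of federated Q-learning methods (Salgia and Chi, 2024) and for networks whose machines are far apart (Shihab, 2026). Our bounds do not restrict the form of the method. In the oracle model of general convex optimization, a cube-root bound on parallel time goes back to Nemirovski (1994).

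**Interactive proofs.** An MDP can be read as a proof system in which the prover chooses the actions and sees the entire memory of the verifier (Condon and Ladner, 1988). A verifier with $b$ bits of memory gives an MDP with $2^b$ states. The closest earlier construction is that of Fortnow and Lund (1993). They verify polynomial-time computations with slightly fewer than $\log^2n$ bits, which gives MDPs of quasi-polynomial size.

Goldwasser et al. (2015) reach logarithmic space. For deep circuits, however, their prover sends polynomials of degree $n^{\Omega(1)}$ and must not see the evaluation point before the message is complete. A small, fully observed MDP can neither store such a message nor hide the point, and we do not know how to obtain one from their protocol.

**Our contribution.**

- We determine the number of communication rounds for mixing AMDPs up to a constant factor. It is $\Theta(t_{\rm mix}\log(1/\varepsilon))$ when $S\gtrsim t_{\rm mix}^3\log(1/\varepsilon)$ (Theorem 3). The lower bound is unconditional and allows messages much longer than a value vector.
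- We show that planning to constant accuracy simulates arbitrary circuits, with mixing time in the role of depth (Theorem 4). The MDP has two actions per state. Its size is nearly cubic in the depth and almost polynomial in the width. Under a sequentiality hypothesis, the optimal exponent of $t_{\rm mix}$ in the parallel time is therefore $1$, and the exponent of $S$ is at least $1/3$ (Corollary 1).

**Paper organization.** Section 2 constructs the verifier. Section 3 turns verifiers into mixing AMDPs and derives the lower bounds. Section 4 lists what remains open. The proofs not given in the main text are in Appendix A.

**Notation.** We write $[m]=\{1,\dots,m\}$. The logarithm $\log$ is binary and $\ln$ is natural. The field $\mathbb F$ has $q$ elements, where $q$ is a power of two. For an integer $l\ge1$, $\operatorname{ord}(l)$ is the largest $e$ such that $2^e$ divides $l$. The span of a vector is $\operatorname{sp}(h)=\max_ih_i-\min_ih_i$. Constants in $O_\delta(\cdot)$ depend only on $\delta$.

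## 2 VERIFICATION WITH SMALL PUBLIC MEMORY

We begin with a simple game that has few states and very many actions. We then remove the actions in two steps: one procedure renews a fingerprint of an unknown vector, and a second applies it to all layers of a circuit.

### 2.1 Notation

**Definition 1.** A *claim game* of length $L$ is a finite controlled Markov chain with a root that has two actions, $0$ and $1$. Every play from the root is absorbed within $L$ steps. Some absorbing states are *winning*, and these are entered only at step $L$. The game *certifies* a bit $\sigma^*$ with *risk* $\omega$ if

1. some strategy that starts with $\sigma^*$ wins with probability one;
2. every strategy that starts with $1-\sigma^*$ loses with probability at least $\omega$.

By backward induction, the strategy in item 1 can be taken stationary.

**The fingerprint game.** A *word* is a polynomial over $\mathbb F$ of degree less than $d\le q$. Let $x_0$ be a word and $x_n=f_n(x_{n-1})$ for $n\in[T]$. The maps $f_n$ send words to words, and $f_T$ takes only the constant values $0$ and $1$.

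The state $(n,z,v)$ stands for the claim $x_n(z)=v$. Root action $\sigma$ leads to $(T,0,\sigma)$. At a state $(n,z,v)$ with $n\ge1$, the player names a word $y$. If $f_n(y)$ does not take the value $v$ at $z$, the play moves to a losing state. Otherwise it moves to $(n-1,z',y(z'))$ for a uniform $z'\in\mathbb F$. States of layer $0$ are absorbing, and those with a true claim are winning.

With a true claim, the player names $x_{n-1}$. With a false claim, he has to name some $y\ne x_{n-1}$, and the next claim is true with probability less than $d/q$. So the game has length $T+1$, has $(T+1)q^2+2$ states, and certifies $x_T$ with risk $(1-d/q)^T$.

For constant risk we take $q$ of order $dT$, which gives about $T^3$ states. The drawback is that every word is an action. An algorithm with polynomial work could tabulate the maps $f_n$ and compose them in parallel.

**Definition 2.** A *layered circuit* of width $w$ and depth $T$ maps an input $x_0\in\{0,1\}^w$ to vectors $x_1,\dots,x_T\in\{0,1\}^w$. Each coordinate of $x_n$ is a fixed Boolean function of two coordinates of $x_{n-1}$. The output is the first coordinate of $x_T$.

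We put $\bar x_n=(1,x_n)\in\mathbb F^{w+1}$. Every coordinate of $\bar x_n$ and of $\bar x_{n-1}$ is a quadratic form in $\bar x_{n-1}$.

A *triple* of length $R$ is $\tau=(y,z,b)\in(\mathbb F^R)^3$, and its *value* is $\langle\tau\rangle=\langle y,z,b\rangle=\sum_iy_iz_ib_i$. We shorten triples by the folding step of Bootle et al. (2016), a relative of the sum-check protocol (Lund et al., 1992). Given a triple $\tau$ of length $\Delta R$, cut each of its vectors into blocks of length $R$, numbered $0,\dots,\Delta-1$, and set

$$
p_\tau(Z)=\sum_{u,u',u''}\langle y^{(u)},z^{(u')},b^{(u'')}\rangle\,Z^{u+\Delta u'+\Delta^2u''},
$$

$$
\operatorname{fold}(\tau,\xi)=\Big(\sum_u\xi^uy^{(u)},\ \sum_u\xi^{\Delta u}z^{(u)},\ \sum_u\xi^{\Delta^2u}b^{(u)}\Big).
$$

For a polynomial $p$ of degree less than $\Delta^3$, let $\operatorname{diag}(p)$ be the sum of its coefficients at the exponents $u(1+\Delta+\Delta^2)$, $0\le u<\Delta$. Then

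$$
\operatorname{diag}(p_\tau)=\langle\tau\rangle,\qquad p_\tau(\xi)=\langle\operatorname{fold}(\tau,\xi)\rangle. \tag{1}
$$

### 2.2 Renewing a Fingerprint

Suppose the verifier holds $N\le N_0$ claims

$$
x^\top A_ix=\gamma_i,\qquad i\in[N], \tag{2}
$$

about a vector $x\in\mathbb F^{w+1}$ that it cannot read. It wants to exchange them for linear claims with a short description, one of which is false if (2) contains a false claim.

The standard approach folds about $\log w$ times in sequence. A single unlucky coin can then turn a false claim into a true one. Each coin needs $\log T$ bits, and storing them costs $T^{\Omega(\log w)}$ states. We instead run all levels of folding at the same time with a common coin, repeat them many times, and keep recent results of each level. A false claim then survives unless nearly all coins are unlucky.

Fix an integer $K\ge5$ and let $w\ge2$. Let $k=2^s$ be the least power of two with $k\ge2\log(w+1)$, and let $C$ be the least power of two with $C\ge2Ks$. Put

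$$
m=Kk,\qquad\Delta=4C,\qquad g_l=C\,2^{\operatorname{ord}(l)}\ \ (1\le l<k),\qquad R_l=\prod_{i=l}^{k-1}\frac{\Delta}{g_i}\ \ (l\in[k]).
$$

Let $D=N_0+Cks+k\Delta^3+2m$, and let $q$ be the least power of two with $q\ge(2D)^K$. Lemma 1 shows that the $R_l$ are integers and that $\Delta R_1\ge(w+1)^2$. By definition, $R_k=1$ and $g_{l-1}R_{l-1}=\Delta R_l$.

Round $j\in[m]$ uses two coins $\rho_j,\xi_j\in\mathbb F$. For each level $l\in[k]$ we define a triple $\hat\tau_{l,j}$ of length $\Delta R_l$, and set $\tau_{l,j}=\operatorname{fold}(\hat\tau_{l,j},\xi_j)$. For $j\le0$, $\tau_{l,j}$ is the zero triple of length $R_l$.

- The triple $\hat\tau_{1,j}$ has one position for each pair $(u,u')$ of coordinates of $x$. Its entries there are $x_u$, $x_{u'}$ and $\sum_i\rho_j^iA_i[u,u']$. It is padded with zeros.
- For $l>1$, the triple $\hat\tau_{l,j}$ is the concatenation of $\tau_{l-1,j-i}$ over $i\in[g_{l-1}]$, with the third vector of the $i$-th piece multiplied by $\rho_j^i$.

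It follows that

$$
\langle\hat\tau_{1,j}\rangle=\sum_{i=1}^N\rho_j^i\,x^\top A_ix,\qquad
\langle\hat\tau_{l,j}\rangle=\sum_{i=1}^{g_{l-1}}\rho_j^i\,\langle\tau_{l-1,j-i}\rangle\quad(l>1). \tag{3}
$$

The last level consists of scalars, which we write as $\tau_{k,j}=(y_j,z_j,b_j)$. The scalar $b_j$ is determined by the coins and the matrices $A_i$. The verifier does not store any triple. It stores only numbers $c_{l,j}$ that are claimed to equal $\langle\tau_{l,j}\rangle$, with $c_{l,j}=0$ for $j\le0$.

**Algorithm 1: Sweep**

*Input:* the claims (2). For $j=1,\dots,m$:

1. Draw $\rho_j$ uniformly. Put $\hat c_{1,j}=\sum_{i\le N}\rho_j^i\gamma_i$, and $\hat c_{l,j}=\sum_{i\le g_{l-1}}\rho_j^ic_{l-1,j-i}$ for $l>1$.
2. The player writes polynomials $\tilde p_1,\dots,\tilde p_k$ of degree less than $\Delta^3$, and pairs $(\tilde y_i,\tilde z_i)\in\mathbb F^2$ for $i\in[j-1]$.
3. Test that $\operatorname{diag}(\tilde p_l)=\hat c_{l,j}$ for all $l$, and that $\tilde y_i\tilde z_ib_i=c_{k,i}$ for all $i\in[j-1]$.
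4. Draw $\xi_j$ uniformly. Put $c_{l,j}=\tilde p_l(\xi_j)$ for all $l$, and $o_j=\sum_{i=1}^{j-1}(\tilde y_i\xi_j^{2i-1}+\tilde z_i\xi_j^{2i})$.
5. Erase the player's message. For each $l<k$, keep only the last $g_l$ claims of level $l$.

*Output:* $(\xi,o)\in\mathbb F^m\times\mathbb F^m$.

**Theorem 1.** *There are matrices $H_\xi\in\mathbb F^{m\times(w+1)}$, indexed by $\xi\in\mathbb F^m$ and independent of the input claims, such that the following holds for every $x$.*

1. *If all claims (2) are true, the player can ensure that all tests pass and $o=H_\xi x$.*
2. *If some claim is false, then under every strategy the probability that all tests pass and $o=H_\xi x$ is at most $q^{-(K-3)k}$.*

*Apart from its input, Algorithm 1 stores $O(k\Delta^3)$ field elements.*

*Remark 1.* The player can guess the whole of $\xi$ with probability $q^{-Kk}$. So for large $K$, each stored bit of $\xi$ reduces the error by almost a factor of two. This is what preserves the cubic size.

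*Remark 2.* The lifetimes $g_l$ are modeled on sparse graphs with long paths (Erdős et al., 1975) and on the meeting points of interactive coding (Schulman, 1992). They make the memory nearly linear in $\log w$.

### 2.3 Verifying a Circuit

The verifier now keeps $M$ *slots*. A slot holds a pair $(\xi,o)\in\mathbb F^m\times\mathbb F^m$ and refers to a layer $n$, which is determined by the clock. For $n<T$ it claims that $H_\xi\bar x_n=o$. For $n=T$ it claims that every entry of $o$ equals the output of the circuit. Thus slots that refer to layers $n$ and $n-1$ make $Mm$ claims of the form (2) about $\bar x_{n-1}$.

**Algorithm 2: Circuit game**

1. The player chooses $\sigma\in\{0,1\}$. Every slot is set to $(0,\sigma\mathbf 1)$ and refers to layer $T$.
2. For $n=T,\dots,1$ and, for each $n$, for $i=1,\dots,M$: run Algorithm 1 on the claims of all slots, read as claims about $\bar x_{n-1}$. Put its output in slot $i$, which now refers to layer $n-1$.
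3. The player wins if no test has failed and all slots are true for $\bar x_0$.

**Theorem 2.** *Let $\delta\in(0,1]$, $w\ge2$, $T\ge8$ and $e^{-T}\le\varepsilon\le1/4$. Put $\kappa=\log\log(wT)$. For every layered circuit of width $w$ and depth $T$, and every input, Algorithm 2 with suitable parameters is a claim game that certifies the output with risk $\varepsilon^{1/5}$. Its length $L$ and number of states $S$ satisfy*

$$
T\le L=O_\delta\big(T\log^3(wT)\big),\qquad S\le T\Big(\frac{T}{\ln(1/\varepsilon)}\Big)^{2+\delta}w^{O_\delta(\kappa^4)}.
$$

*Every state has two actions, and each action is deterministic or a fair coin toss. The input $x_0$ affects only which states are winning. For each state, this is decided by a circuit of size polynomial in $wT$ and depth $O(\log(wT))$.*

## 3 MIXING AMDP

We first recall the model and the known upper bound. We then convert claim games into mixing AMDPs, and apply the conversion to the two games of Section 2.

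### 3.1 Markov Decision Process

Rewards lie in $[0,1]$. A stationary randomized policy $\pi$ has transition matrix $\mathbf P^\pi$ and reward vector $\mathbf r^\pi$. The AMDP has *mixing time at most $t$* if every policy has a stationary distribution $\nu^\pi$ with

$$
\|((\mathbf P^\pi)^\top)^t\mu-\nu^\pi\|_1\le1/2\quad\text{for every initial distribution }\mu .
$$

The average reward of $\pi$ is $\bar v^\pi=\langle\nu^\pi,\mathbf r^\pi\rangle$. The policy is *$\varepsilon$-optimal* if $\bar v^\pi\ge\bar v^*-\varepsilon$, where $\bar v^*=\max_\pi\bar v^\pi$. Algorithms are given the integer $t$.

In a *two-worker protocol*, each state-action pair belongs to one of two workers, who knows its reward and transition row exactly. In a round, each worker sends the other a string of $B$ bits. Local computation and shared random bits are free. At the end, each worker outputs the probabilities that the policy assigns to its own pairs.

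**Proposition 1** (essentially Zurek and Chen, 2026). *Let $\varepsilon\le1/4$. If the mixing time is at most $t$, an $\varepsilon$-optimal policy can be found with $O(t\log(1/\varepsilon))$ Bellman updates on numbers of $O(\log(t/\varepsilon))$ bits.*

One update takes one round with $B=O(S\log(t/\varepsilon))$. On a parallel machine that holds the model, it takes polylogarithmic time and nearly linear work.

### 3.2 Restarts

Given a claim game and $\lambda\in(0,1)$, define an AMDP on the same states and actions. Every action returns to the root with probability $\lambda$ and otherwise follows the game. The reward is $1$ at winning states and $0$ elsewhere.

**Proposition 2.** *Let $\varepsilon\le1/4$. Suppose a claim game of length $L\ge\ln(1/\varepsilon)$ certifies $\sigma^*$ with risk $\varepsilon^{1/5}$. Let $\lambda$ be the largest power of two not exceeding $\ln(1/\varepsilon)/(10L)$. Then the AMDP has mixing time at most $40L/\ln(1/\varepsilon)$, and every $\varepsilon$-optimal policy chooses $\sigma^*$ at the root with probability greater than $1/2$.*

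### 3.3 Communication Rounds

**Theorem 3.** *Let $a\ge1$ and $t\ge200$ be integers, let $e^{-t}\le\varepsilon\le1/4$, and let*

$$
S\ge(4a+8)^2\,t^3\ln(1/\varepsilon).
$$

*Suppose a two-worker protocol with $B=S^a$ finds an $\varepsilon$-optimal policy with probability at least $2/3$ in every AMDP with $S$ states, $A_{\rm tot}\le S^{2a+5}$ and mixing time at most $t$. Then it uses at least $t\ln(1/\varepsilon)/80$ rounds.*

*Remark 1.* For $a\ge2$ this matches Proposition 1 up to a constant factor. With no relation assumed between $S$ and $t$, it gives $\Omega_a(\min\{t,S^{1/3}\})$ rounds at accuracy $1/4$, for all large $S$ and $t$.

*Remark 2.* The bound extends to any number of nodes whose head receives only maxima, maximizers or sums, of total length $S^a$ per round. Each worker simulates its own nodes and a copy of the head. This covers the method of Tiapkin and Gasnikov (2022). It also covers methods that collect a fixed polynomial number of greedy rows per round and solve the collected MDP exactly.

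*Remark 3.* Many actions are necessary here, because a worker with few rows can send them all at once. The next result applies to two actions.

### 3.4 Parallel Time

**Theorem 4.** *Let $\delta,w,T,\varepsilon,\kappa$ be as in Theorem 2. For every layered circuit of width $w$ and depth $T$, and every input, there is an AMDP with*

$$
t_{\rm mix}=O_\delta\Big(\frac{T\log^3(wT)}{\ln(1/\varepsilon)}\Big),\qquad S\le\frac{T^{3+\delta}}{\ln^2(1/\varepsilon)}\,w^{O_\delta(\kappa^4)},
$$

*in which the more probable root action of any $\varepsilon$-optimal policy equals the output of the circuit. It has two actions per state, at most three successors per action, and rewards in $\{0,1\}$. The transition matrix does not depend on the input. Each reward is computed from the input in polynomial size and depth $O(\log(wT))$.*

*Proof.* Apply Proposition 2 to the game of Theorem 2. This is allowed because $L\ge T\ge\ln(1/\varepsilon)$. $\square$

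A *parallel solver* is a family of randomized Boolean circuits of fan-in two, one for each $S$ and $t$, of size polynomial in $S$ and $t$. It receives a two-action AMDP with at most $S$ states, mixing time at most $t$, and entries of $O(\log(St))$ bits. It returns a $1/4$-optimal policy with probability at least $2/3$. Its *parallel time* is its depth.

An unconditional lower bound of the form $t^{\Omega(1)}$ in this model would separate P from NC, so we need a hypothesis.

**Assumption 1** (Sequentiality). There is no $c>0$ such that every layered circuit of large depth $T$ and width at most $T^{1/(\log\log T)^5}$ has an equivalent circuit of size $T^{O(1)}$ and depth $O(T^{1-c})$.

This is a worst-case form of the assumption behind time-lock puzzles and delay functions (Rivest et al., 1996; Boneh et al., 2018). If it fails, then $n^{\log n}$ repeated squarings modulo an $n$-bit number can be done in depth $n^{(1-\Omega(1))\log n}$ by circuits of size $n^{O(\log n)}$.

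**Corollary 1.**

1. *Under Assumption 1, no parallel solver has time $\tilde O(t^\alpha S^\beta)$ with $\alpha,\beta\ge0$ and $\alpha+3\beta<1$. In particular, the times $t^{1-c}$ and $S^{1/3-c}$ are impossible for every $c>0$.*
2. *Suppose some parallel solver has time $t^{1-c}\log^{O(1)}S$ with $c\in(0,1)$. Then, for every $\eta>0$, every problem in P has circuits of depth $O(n^\eta)$ and size $n^{(\log\log n)^{O(1)}}$.*

*Remark 1.* Only the rewards depend on the input. The bounds therefore hold even if the dynamics are known and may be preprocessed without limit. In particular, a generative model does not help.

*Remark 2.* The same bounds hold for estimating $\bar v^*$ to within $1/4$; see the end of Appendix A.4.

*Proof.* Fix a layered circuit and use Theorem 4 with $\varepsilon=1/4$. Hard-wire the transition matrix, compute the rewards from $x_0$, run the solver, and compare the root probability with $1/2$. This gives the output with probability at least $2/3$. The majority of $O(w)$ independent runs errs with probability less than $2^{-w}$, so one choice of the random bits works for all inputs. We obtain an equivalent deterministic circuit of size polynomial in $S,w,T$. Its depth exceeds the time of the solver by $O(\log(SwT))$.

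For item 1, the width bound gives $w^{O_\delta(\kappa^4)}=T^{o(1)}$. The new circuit has size $T^{O(1)}$ and depth $T^{\alpha+(3+\delta)\beta+o(1)}$. For small $\delta$ this contradicts Assumption 1.

For item 2, a circuit of size $n$ and depth $T\le n$ can be made layered with width $O(n)$ and the same depth. The construction replaces it by a circuit of size $n^{O((\log\log n)^4)}$ and depth $T^{1-c}\log^{O(1)}n$. Repeat this a constant number $i$ of times. The size stays $n^{(\log\log n)^{O(1)}}$ and the depth becomes $n^{(1-c)^i}\log^{O(1)}n$. It remains to take $i$ large. $\square$

## 4 CONCLUSION

Once an AMDP has about $t_{\rm mix}^3$ states, Bellman updates are an optimal parallel method for it. For communication rounds this holds unconditionally and up to a constant factor. For parallel time it holds up to a factor $t_{\rm mix}^{o(1)}$, under Assumption 1.

Two questions remain.

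What is the right dependence on the number of states? Interior point methods solve the linear program with $\tilde O(\sqrt S)$ linear systems (Lee and Sidford, 2014), whereas our lower bounds stop at $S^{1/3}$. We do not determine the complexity when $S$ is much smaller than $t_{\rm mix}^3$.

Can the factor $w^{O(\kappa^4)}$ be made polynomial? Our reduction is almost polynomial, so it falls just short of proving P-completeness of planning at constant accuracy.

## References

Boneh, D., Bonneau, J., Bünz, B., and Fisch, B. (2018). Verifiable delay functions. *CRYPTO*.

Bootle, J., Cerulli, A., Chaidos, P., Groth, J., and Petit, C. (2016). Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. *EUROCRYPT*.

Condon, A. and Ladner, R. (1988). Probabilistic game automata. *Journal of Computer and System Sciences*.

Erdős, P., Graham, R., and Szemerédi, E. (1975). On sparse graphs with dense long paths. *Computers & Mathematics with Applications*.

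Fortnow, L. and Lund, C. (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*.

Goldwasser, S., Kalai, Y. T., and Rothblum, G. (2015). Delegating computation: interactive proofs for muggles. *Journal of the ACM*.

Goyal, V. and Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research*.

Jin, Y. and Sidford, A. (2021). Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*.

Klauck, H., Nayak, A., Ta-Shma, A., and Zuckerman, D. (2007). Interaction in quantum communication. *IEEE Transactions on Information Theory*.

Lee, J. and Ryu, E. (2025). Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. *ICLR*.

Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. *FOCS*.

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*.

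Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*.

Papadimitriou, C. and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*.

Rivest, R., Shamir, A., and Wagner, D. (1996). Time-lock puzzles and timed-release crypto. Technical report, MIT.

Salgia, S. and Chi, Y. (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.

Schulman, L. (1992). Communication on noisy channels: a coding theorem for computation. *FOCS*.

Shihab, I. F. (2026). Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615.

Tiapkin, D. and Gasnikov, A. (2022). Primal-dual stochastic mirror descent for MDPs. *AISTATS*. arXiv:2103.00299.

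Wang, S., Blanchet, J., and Glynn, P. (2024). Optimal sample complexity for average reward Markov decision processes. *ICLR*. arXiv:2310.08833.

Zurek, M. and Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

We first check the lengths used in Section 2.2.

**Lemma 1.** *Each $R_l$ is a power of two with $R_l\ge2^{k-l}$. Moreover, $\Delta R_1\ge(w+1)^2$ and $\sum_{l<k}g_l=Cks/2$.*

*Proof.* We have $\Delta/g_i=2^{2-\operatorname{ord}(i)}$, and $\operatorname{ord}(i)=\operatorname{ord}(k-i)$ for $0<i<k$. Also $\sum_{i=1}^n\operatorname{ord}(i)=\sum_{e\ge1}\lfloor n/2^e\rfloor\le n$. Hence $\log R_l$ is an integer and is at least $2(k-l)-(k-l)$. In particular, $\Delta R_1\ge2^k\ge(w+1)^2$. Finally, for each $0\le e<s$, exactly $k/2^{e+1}$ levels $l<k$ have order $e$, and they contribute $Ck/2$ to the sum. $\square$

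A *chain* is a sequence of rounds $j_1<\dots<j_{k+1}$ with $j_{l+1}-j_l\le g_l$ for $1\le l<k$. The next lemma is the combinatorial core of the construction.

**Lemma 2.** *Every set $G\subseteq[m]$ with $|G|>2k$ contains a chain.*

*Proof.* Suppose $G$ contains no chain. Process its elements in increasing order, keeping a stack $j_1<\dots<j_l$ that is initially empty. When $j$ arrives, pop the top entry as long as the stack is nonempty and $j-j_l>g_l$, where $l$ is the current height. Then push $j$.

Neighbouring entries always satisfy $j_{l+1}-j_l\le g_l$. The height is therefore less than $k$ whenever an element arrives, since otherwise the stack and that element would form a chain. So $|G|$ is at most $k$ plus the number of pops.

Call the nonempty set of entries popped at one arrival a *burst*. Their heights form an interval in $[k-1]$. Let $e<s$ be the largest order of these heights. The interval contains no multiple of $2^{e+1}$. So it has fewer than $2^{e+1}$ elements, and exactly one of them has order $e$. Call the entry at that height the *leader* of the burst. If it was pushed at round $j'$ and popped at round $j$, then $j-j'>C2^e$.

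We claim that two leaders of the same order $e$ are never on the stack together. Suppose they are, at heights $l<l'$. Then $l'\ge l+2^{e+1}$, so the stack also has an entry at height $l+2^e$, whose order exceeds $e$. This entry is popped no later than the leader at height $l$. At that moment, the entries at heights $l,\dots,l+2^e-1$ are older than it and have shorter lifetimes. They are therefore all popped in the same burst. But then the entry at height $l$ is not the leader of its burst, a contradiction.

The intervals $[j',j)$ of the leaders of order $e$ are thus disjoint, and there are at most $m/(C2^e)$ of them. Their bursts contain at most $2m/C$ entries in total. Summing over $e$ gives

$$
|G|\le k+2ms/C\le k+m/K=2k.\qquad\square
$$

*Proof of Theorem 1.* By induction on $l$, the first two vectors of $\tau_{l,j}$ are linear in $x$, with coefficients that depend only on $\xi_1,\dots,\xi_j$. The third vector does not depend on $x$. So we may define $H_\xi$ by

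$$
(H_\xi x)_j=\sum_{i=1}^{j-1}\big(y_i\xi_j^{2i-1}+z_i\xi_j^{2i}\big).
$$

Call $c_{l,j}$, $\hat c_{l,j}$ and $o_j$ *true* if they equal $\langle\tau_{l,j}\rangle$, $\langle\hat\tau_{l,j}\rangle$ and $(H_\xi x)_j$, respectively.

Suppose all input claims are true. In round $j$, the player writes $\tilde p_l=p_{\hat\tau_{l,j}}$ and $(\tilde y_i,\tilde z_i)=(y_i,z_i)$. By (1), (3) and induction on $j$, all claims stay true and all tests pass. This proves item 1.

For item 2, call round $j$ *bad* if one of the following happens, and *good* otherwise.

- For some $l$, a false claim enters the sum that defines $\hat c_{l,j}$, but $\hat c_{l,j}$ is true.
- For some $l$, we have $\tilde p_l\ne p_{\hat\tau_{l,j}}$, but $c_{l,j}$ is true.
- Some written pair differs from $(y_i,z_i)$, but $o_j$ is true.

In the first case, $\rho_j$ is a root of a nonzero polynomial that was fixed before $\rho_j$ was drawn. Its degree is at most $N$ for $l=1$, and at most $g_{l-1}$ for $l>1$. In the other two cases the same holds for $\xi_j$, with degrees at most $\Delta^3$ and $2m$. By a union bound and Lemma 1, a round is bad with probability at most $D/q$, conditionally on all earlier rounds.

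Now suppose that some input claim is false, all tests pass, and $j_1<\dots<j_{k+1}$ is a chain of good rounds. Then $\hat c_{1,j_1}$ is false. The test and (1) imply $\tilde p_1\ne p_{\hat\tau_{1,j_1}}$, so $c_{1,j_1}$ is false.

If $l<k$ and $c_{l,j_l}$ is false, this claim enters $\hat c_{l+1,j_{l+1}}$ because $j_{l+1}-j_l\le g_l$. The same argument shows that $c_{l+1,j_{l+1}}$ is false. By induction, $c_{k,j_k}\ne y_{j_k}z_{j_k}b_{j_k}$. To pass the test in round $j_{k+1}$, the player must write a wrong pair for $i=j_k$. Hence $o_{j_{k+1}}$ is false.

By Lemma 2, the event in item 2 therefore requires at least $m-2k$ bad rounds. Since $(2D)^m\le q^k$, its probability is at most

$$
\binom m{2k}\Big(\frac Dq\Big)^{m-2k}\le(2D)^mq^{-(m-2k)}\le q^{-(K-3)k}.
$$

The memory holds $2m$ coins, $m$ outputs, $m$ claims of level $k$, $Cks/2$ other claims, and a message of at most $k\Delta^3+2m$ elements. This is $O(k\Delta^3)$ in total. The numbers $\hat c_{l,j}$ and $b_i$ are functions of the memory and the input claims. $\square$

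### A.2 Proof of Theorem 2

*Parameters.* Put

$$
K=4+\lceil8/\delta\rceil,\qquad N_0=m\lceil\log(8T)\rceil,\qquad\zeta=\frac{\ln(1/\varepsilon)}{10T}\in\Big[\frac1{8T},\frac1{10}\Big].
$$

Let $M$ be the least integer with $q^{(K-4)kM}\ge1/\zeta$. Then $1\le M\le\lceil\log(8T)\rceil$, so a sweep has at most $N_0$ input claims. Write $p=q^{-(K-3)k}$. From $M\le q^{kM}$ and the choice of $M$ we get

$$
Mp^M\le\zeta,\qquad q^{2mM}\le q^{2m}\zeta^{-2K/(K-4)}\le q^{2m}\zeta^{-(2+\delta)}. \tag{4}
$$

*Risk.* If $\sigma$ is the output of the circuit, item 1 of Theorem 1 lets the player keep all slots true and win.

Suppose $\sigma$ is wrong, so that all slots are initially false. Call a sweep *faulty* if its input contains a false claim, all its tests pass, and its output is true. Given the past, a sweep is faulty with probability at most $p$.

If the player wins, consider the first sweep after which all slots are true. By then every slot has been overwritten, so the slots hold the outputs of the last $M$ sweeps. Each of these sweeps began with some false slot. Thus a win requires $M$ consecutive faulty sweeps.

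Divide the $TM$ sweeps into epochs by starting a new epoch after every sweep that is not faulty. There are at most $TM$ epochs. Given the past, an epoch begins with $M$ faulty sweeps with probability at most $p^M$. By (4), the player loses with probability at least

$$
(1-p^M)^{TM}\ge(1-Mp^M)^T\ge(1-\zeta)^T\ge e^{-2\zeta T}=\varepsilon^{1/5}.
$$

*States and actions.* A state other than the root consists of a clock, the slots, the memory of the current sweep, and a flag that records whether a test has failed. In each step one bit is written, according to a schedule fixed by the clock. If it is a bit of a message, the two actions write $0$ and $1$. If it is a bit of a coin, both actions write a uniform bit. All tests and updates are functions of the state, so they are built into the transitions. The final states are absorbing, with two identical actions.

Only the last line of Algorithm 2 reads $x_0$. For a fixed final state, it is a conjunction of $Mm\log q$ affine equations in $x_0$ over the two-element field. This has polynomial size and depth $O(\log(wT))$.

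*Counting.* We have $k=O(\log w)$, $\Delta=O_\delta(\kappa)$ and $\log q=O_\delta(\kappa)$. By (4), $Mm\log q=O_\delta(\kappa\log(wT))$. There are $TMm$ rounds, each of $O(k\Delta^3\log q)$ steps. Hence

$$
T\le L=O_\delta\big(T\kappa^4\log^2(wT)\big)=O_\delta\big(T\log^3(wT)\big).
$$

Using (4) once more, the number of states is at most

$$
1+2L\,q^{2mM}q^{O(k\Delta^3)}\le T\,\zeta^{-(2+\delta)}w^{O_\delta(\kappa^4)}.
$$

The last factor absorbs constants and powers of $\log(wT)=2^\kappa$. Substituting $\zeta$ gives the stated bound. $\square$

### A.3 Proof of Proposition 1

We include the argument to account for rounding. Let $(\mathcal Th)_i=\max_a(r_{i,a}+\langle\mathbf P_{(i,a)},h\rangle)$, and let $h^*$ satisfy $\mathcal Th^*=h^*+\bar v^*\mathbf 1$. The operator $\mathcal T$ is nonexpansive in both the span and the maximum norm. Zurek and Chen (2026, Lemmas 4.3, 4.4 and G.1) prove that if the mixing time is at most $t$, then

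$$
\operatorname{sp}(h-h^*)\le4t\operatorname{sp}(\mathcal Th-h)\quad\text{for all }h. \tag{5}
$$

Suppose $\operatorname{sp}(\mathcal Th-h)\le\varrho$ with $\varrho>\varepsilon/2$. Put $\beta=1/(32t)$ and $n=96t$. Starting from $z_0=h$, iterate $z_{i+1}=(1-\beta)\mathcal Tz_i+\beta h$.

By (5) and induction, $\operatorname{sp}(z_i-h^*)\le4t\varrho$, so $\operatorname{sp}(\mathcal Tz_n-h)\le8t\varrho$. By contraction, $\operatorname{sp}(z_{n+1}-z_n)\le(1-\beta)^n\varrho\le\varrho/8$. Since

$$
\mathcal Tz_n-z_n=(z_{n+1}-z_n)+\beta(\mathcal Tz_n-h),
$$

the residual at $z_n$ has span at most $3\varrho/8$. An error of at most $\varepsilon/(64n)$ per coordinate in each update changes $z_n$ by at most $\varepsilon/64$ in the maximum norm. It therefore changes this span by at most $\varepsilon/16\le\varrho/8$. So $n$ rounded updates halve the bound $\varrho$.

Start with $h=0$ and $\varrho=1$. After $\lceil\log(2/\varepsilon)\rceil$ such phases, $\operatorname{sp}(\mathcal Th-h)\le\varepsilon/2$. A policy $\pi$ that is greedy for $h$ up to $\varepsilon/2$ satisfies $\bar v^\pi\ge\min_i(\mathcal Th-h)_i-\varepsilon/2$, while $\bar v^*\le\max_i(\mathcal Th-h)_i$. Hence $\pi$ is $\varepsilon$-optimal. All entries are bounded by twice the number of updates, so $O(\log(t/\varepsilon))$ bits suffice. $\square$

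### A.4 Proof of Proposition 2

Because of the restart, every $\mathbf P^\pi$ contracts the $\ell_1$ distance between distributions by the factor $1-\lambda$. We have $\ln(1/\varepsilon)/(20L)<\lambda\le1/10$. So the mixing time is at most

$$
\lceil(\ln4)/\lambda\rceil\le2/\lambda\le40L/\ln(1/\varepsilon).
$$

In the stationary regime, the time since the last restart equals $n$ with probability $\lambda(1-\lambda)^n$. Winning states are entered only at step $L$ and are absorbing in the game. Therefore

$$
\bar v^\pi=(1-\lambda)^L\Pr[\pi\text{ wins}],\qquad\bar v^*=(1-\lambda)^L\ge e^{-2\lambda L}\ge\varepsilon^{1/5}.
$$

A policy that chooses $1-\sigma^*$ with probability at least $1/2$ loses with probability at least $\varepsilon^{1/5}/2$. It is then suboptimal by at least $\varepsilon^{2/5}/2$. This exceeds $\varepsilon$, because $\varepsilon^{-3/5}\ge4^{3/5}>2$. $\square$

For value estimation, let both root actions act as action $1$. The optimal average reward is then $(1-\lambda)^L$ if $\sigma^*=1$, and is smaller by at least $\varepsilon^{2/5}>2\varepsilon$ otherwise. An estimate with error $\varepsilon$ thus determines $\sigma^*$.

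### A.5 Proof of Theorem 3

We need a version of the pointer-chasing bound of Nisan and Wigderson (1993). The proof is the standard information argument (see Klauck et al., 2007).

**Lemma 3.** *Let $f_1,\dots,f_{T-1}\colon[Q]\to[Q]$ and $f_T\colon[Q]\to\{0,1\}$ be independent uniform functions. One worker holds those with odd index, and the other holds those with even index. Fix $x_0$ and put $x_j=f_j(x_{j-1})$. After $T-1$ rounds with $B$-bit messages, any function of the transcript and the shared random bits equals $x_T$ with probability at most*

$$
\frac12+\sqrt{\frac{T^3(2B+\log Q)}{2Q}}.
$$

*Proof.* By averaging, we may fix the random bits. Let $\Pi_j$ consist of the messages of the first $j$ rounds together with $x_1,\dots,x_j$. Each of its components is a function of earlier components and of one worker's input. So the two inputs are independent given $\Pi_j$.

Let $\theta_j$ be the expected total variation distance between the law of $x_{j+1}$ given $\Pi_j$ and the uniform law. Then $\theta_0=0$.

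Fix $j\in[T-1]$, and let $W$ be the message sent in round $j$ by the holder of $f_{j+1}$. Let $\phi(y)\in[0,1]$ be the distance from uniform of the law of $f_{j+1}(y)$ given $(\Pi_{j-1},W)$. Given $\Pi_{j-1}$, the pair $(W,f_{j+1})$ is independent of the pair formed by $x_j$ and the other worker's message. It follows that

$$
\theta_j=\mathbb E\,\phi(x_j)\le\theta_{j-1}+\frac1Q\sum_y\mathbb E\,\phi(y).
$$

The values $f_{j+1}(y)$ are independent. So the sum over $y$ of their mutual informations with $(\Pi_{j-1},W)$ is at most the entropy of this pair, which is at most $T(2B+\log Q)$. The inequalities of Pinsker and Jensen now give

$$
\theta_j\le\theta_{j-1}+\sqrt{T(2B+\log Q)/(2Q)}.
$$

The probability of guessing $x_T$ from $\Pi_{T-1}$ is at most $1/2+\theta_{T-1}$, and the lemma follows. $\square$

*Proof of Theorem 3.* Put $d=4a+8$, $L=\lfloor t\ln(1/\varepsilon)/40\rfloor$ and $T=L-1$. Since $t\ge200$, we have $L\ge\max\{6,\ln(1/\varepsilon)\}$. Since $\ln(1/\varepsilon)\le t$, we also have $L\le\sqrt S/40$.

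Let $q$ be the largest power of two with $Lq^2+2\le S$. Then $q^2\ge S/(8L)$, which gives $q\ge dt$ and $q\ge S^{1/4}$.

Take the fingerprint game of Section 2.1, with $Q=q^d$ words, a public word $x_0$, and the random functions of Lemma 3. It has length $L$ and certifies $x_T$ with risk

$$
(1-d/q)^T\ge(1-1/t)^T\ge e^{-2T/t}\ge\varepsilon^{1/5}.
$$

Add unreachable losing states until there are $S$ states, and apply Proposition 2. The resulting AMDP has mixing time at most $t$, and $A_{\rm tot}\le SQ\le S^{2a+5}$.

For $n\ge1$, the rows of layer $n$ depend only on $f_n$, so we give them to the worker who holds $f_n$. All other rows and all rewards are public. We give the remaining pairs, including both root actions, to the first worker.

Suppose the protocol uses at most $T-2$ rounds. In one more round, the first worker announces the more probable root action. By Proposition 2, it equals $x_T$ with probability at least $2/3$.

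On the other hand, $Q\ge S^{a+2}$ and $\log Q\le d\log S\le S\le B$. Lemma 3 then bounds the same probability by

$$
\frac12+\sqrt{\frac{3S^{3/2}S^a}{2\cdot40^3\,S^{a+2}}}<\frac23 .
$$

This is a contradiction. So the number of rounds is at least

$$
T-1\ge\frac{t\ln(1/\varepsilon)}{40}-3\ge\frac{t\ln(1/\varepsilon)}{80}.\qquad\square
$$
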